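# A short proof of strong convergence of iterative regularization for monotone variational inequalities

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhou, Zhou and Feng proved that a regularized projection method converges in norm for solvable monotone variational inequalities in a real Hilbert space. They assume that the operator and the strongly monotone regularizer are hemicontinuous and generalized Lipschitz continuous, and that the parameters satisfy three conditions. We give a short, self-contained proof of their theorem by applying one elementary inequality twice to a running average of the iterates. No regularized problem is introduced and no existence theorem is used. The proof needs only linear growth in place of generalized Lipschitz continuity. It also replaces the third parameter condition by a weaker one, which holds whenever the regularization parameter is nonincreasing.

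**MSC:** 47J20; 47H05; 47J25

**Keywords:** monotone variational inequality; iterative regularization; weighted average; strong convergence; Hilbert space

## 1 Introduction

This paper concerns an explicit method for monotone variational inequalities. Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $F:C\to H$ be monotone and hemicontinuous. The problem is to find $p\in C$ with

$$\langle Fp,\,z-p\rangle\ge 0,\qquad \forall z\in C. \tag{1.1}$$

We write $VI(C,F)$ for its solution set and assume that this set is nonempty.

The projected gradient method may fail for (1.1) when $F$ is merely monotone. A classical remedy, due to Bakushinskii and Polyak [1] and Bruck [2] (see also [3]), is to add a vanishing regularizing term. Given a strongly monotone operator $R$ and points $u\in H$, $x_1\in C$, one sets

$$x_{n+1}=P_C\big[x_n-\alpha_n(Rx_n-u)-\beta_nFx_n\big],\qquad n\ge1, \tag{1.2}$$

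where $\alpha_n,\beta_n\in(0,1]$. The ratio $\gamma_n=\alpha_n/\beta_n$ is the regularization parameter.

In 2010, Xu and Xu [4] studied a method of this kind for Lipschitz continuous operators. In 2015, Zhou, Zhou and Feng [5, Theorem 3.3] proved that (1.2) converges in norm to a solution of (1.1) when $F$ and $R$ are hemicontinuous and generalized Lipschitz continuous, and

- (i) $\alpha_n/\beta_n\to0$ and $\beta_n^2/\alpha_n\to0$;
- (ii) $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$;
- (iii) $\big(|\alpha_n-\alpha_{n-1}|+|\beta_n-\beta_{n-1}|\big)/\alpha_n^2\to0$.

Their proof, like the earlier ones, compares $x_n$ with the solution $y_n$ of the variational inequality for $F+\gamma_n(R-u)$. They first obtain the existence of $y_n$ from maximal monotone operator theory, and then prove that $\{y_n\}$ converges. Three further estimates follow: a bound for $\{x_n\}$, a bound for $\|y_n-y_{n-1}\|$, and a recursion for $\|x_{n+1}-y_n\|$.

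Any proof must use some condition beyond (i) and (ii). The next example shows this, and is not needed later. It is a discrete analogue of the continuous-time counterexample of Cominetti, Peypouquet and Sorin [6], which also rests on a rotation.

**Example 1.1** Let $H=C=\mathbb C$, regarded as a real Hilbert space, and let $Fx=\mathrm ix$ and $R=I$. Then $VI(C,F)=\{0\}$. Put $\beta_n=n^{-2/3}$, $\theta_0=0$ and $\theta_n=\beta_1+\dots+\beta_n$. The four sets

$$N_u=\{n:\operatorname{Re}(e^{\mathrm i\theta_n}u)\ge 1/2\},\qquad u\in\{\pm1,\pm\mathrm i\},$$

cover the positive integers, so we can fix $u$ with $\sum_{n\in N_u}1/n=\infty$. Let $\alpha_n=1/n$ on $N_u$ and $\alpha_n=n^{-5/4}$ elsewhere. Then (i) and (ii) hold. By (1.2), the points $w_n=e^{\mathrm i\theta_{n-1}}x_n$ satisfy

$$w_{n+1}=e^{\mathrm i\beta_n}(1-\alpha_n-\mathrm i\beta_n)w_n+\alpha_ne^{\mathrm i\theta_n}u=(1+O(\alpha_n))w_n+\alpha_ne^{\mathrm i\theta_n}u.$$

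Suppose that $x_n\to0$. Then $\operatorname{Re}(w_{n+1}-w_n)$ is at least $1/(4n)$ for large $n\in N_u$, and is $O(n^{-5/4})$ off $N_u$. Hence $\operatorname{Re}w_n\to\infty$, which is absurd. So $\{x_n\}$ does not converge to the solution.

**Question** Can the theorem of [5] be proved directly from (1.2), without the regularized solutions $y_n$?

We show that it can. The distance from $x_n$ to a solution is controlled by terms that are *affine* in the earlier iterates, hence by a single weighted average $m_n$ of them. It is therefore enough to show that the weak cluster points of $\{m_n\}$ solve (1.1), and this follows from the same inequality multiplied by $\gamma_n$. The boundedness of $\{x_n\}$ and the existence of the limit come out of the same argument. In place of (iii), we use only its consequence

- (iii′) $\displaystyle\limsup_{n\to\infty}\,(\gamma_n-\gamma_{n-1})/\alpha_n\le0$.

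Several ingredients have earlier sources. Averaging the iterates and passing to the limit in Minty's inequality is the method of Bruck's ergodic theorem [7]. The closest work we know is that of Samadi and Yousefian [8], continued in [9, 10]; see also [11]. For regularized extragradient methods with Lipschitz operators, [8–10] estimate an optimality gap and a feasibility gap at weighted averages of the iterates, and they also treat strongly monotone regularizers. Steps 2 and 3 below are qualitative counterparts of those two estimates. Step 4 adapts the end of the classical proof, going back to Browder [12], that $\{y_n\}$ converges. For the flow $-\dot x\in Ax+\varepsilon(t)x$, it is known that bounded variation of $\varepsilon$ is enough regularity [6], which parallels (iii′).

What we add is to keep the distance of the current iterate in the optimality estimate and to test that estimate at a weak cluster point of the averages. This yields norm convergence of $\{x_n\}$ itself, with the average serving only as a device in the proof.

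Section 2 proves two elementary lemmas. Section 3 proves the convergence theorem and deduces the theorem of [5]. Section 4 treats convex minimization and pseudocontractive mappings.

## 2 Preliminaries

Strong and weak convergence are denoted by $\to$ and $\rightharpoonup$. We use the following standard facts. Bounded sequences in $H$ have weakly convergent subsequences, and closed convex sets are weakly closed. The metric projection $P_K$ onto a nonempty closed convex set $K$ is nonexpansive, and $p=P_Kx$ if and only if $p\in K$ and $\langle p-x,z-p\rangle\ge0$ for all $z\in K$.

Let $K\subset H$ be convex. An operator $A:K\to H$ is called

- (a) *monotone* if $\langle Ax-Ay,x-y\rangle\ge0$ for all $x,y\in K$;
- (b) *$\eta$-strongly monotone*, where $\eta>0$, if $\langle Ax-Ay,x-y\rangle\ge\eta\|x-y\|^2$ for all $x,y\in K$;
- (c) *hemicontinuous* if $s\mapsto\langle A(x+s(y-x)),w\rangle$ is continuous on $[0,1]$ for all $x,y\in K$ and $w\in H$;
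- (d) *generalized Lipschitz continuous* if there is $c>0$ with $\|Ax-Ay\|\le c(1+\|x-y\|)$ for all $x,y\in K$;
- (e) *of linear growth* if there is $c>0$ with $\|Ax\|\le c(1+\|x\|)$ for all $x\in K$.

Fixing $y$ shows that (d) implies (e). The symbol $o(t_n)$ denotes a real sequence whose quotient by $t_n$ tends to $0$.

The first lemma is Minty's [13]. The second is a version, for sequences of arbitrary sign, of a familiar recursion lemma (cf. [14]).

**Lemma 2.1** *Let $K\subset H$ be closed and convex, and let $A:K\to H$ be monotone and hemicontinuous. Then*

$$VI(K,A)=\{p\in K:\langle Az,z-p\rangle\ge0\ \text{ for all } z\in K\}.$$

*In particular, $VI(K,A)$ is closed and convex.*

*Proof* The inclusion $\subset$ follows from $\langle Az,z-p\rangle\ge\langle Ap,z-p\rangle$. Conversely, let $p$ belong to the right-hand side and let $z\in K$. Testing at $p+s(z-p)$, $0<s\le 1$, gives $\langle A(p+s(z-p)),z-p\rangle\ge0$. Now let $s\to0$. $\square$

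**Lemma 2.2** *Let $t_n\in(0,1]$ and $\sum_n t_n=\infty$. If real numbers $b_n$ satisfy $b_{n+1}\le(1-t_n)b_n+o(t_n)$ for large $n$, then $\limsup_n b_n\le0$.*

*Proof* Given $\varepsilon>0$, there is $N$ such that $b_{n+1}-\varepsilon\le(1-t_n)(b_n-\varepsilon)$ for $n\ge N$. Hence $b_{n+1}-\varepsilon\le(b_N-\varepsilon)\prod_{k=N}^n(1-t_k)$, and the product tends to $0$. $\square$

## 3 Main results

**Theorem 3.1** *Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. Let $F,R:C\to H$ be hemicontinuous and of linear growth, with $F$ monotone and $R$ $\eta$-strongly monotone. Suppose that $S=VI(C,F)\ne\emptyset$ and that $\alpha_n,\beta_n\in(0,1]$ satisfy* (i), (ii) *and* (iii′). *Then, for every $u\in H$, there is exactly one $x^*\in S$ such that*

$$\langle Rx^*-u,\,z-x^*\rangle\ge0,\qquad\forall z\in S, \tag{3.1}$$

*or equivalently $x^*=P_S((I-R)x^*+u)$. For every $x_1\in C$, the sequence generated by* (1.2) *converges in norm to $x^*$.*

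*Proof* Decreasing $\eta$ if necessary, we assume that $\eta\le1$. Put $Gx=Rx-u$ and $t_n=\eta\alpha_n\in(0,1]$, and define

$$m_1=x_1,\qquad m_{n+1}=(1-t_n)m_n+t_nx_n.$$

Each $m_n$ is a convex combination of $x_1,\dots,x_n$, and for all $w,z\in H$,

$$\langle w,z-m_{n+1}\rangle=(1-t_n)\langle w,z-m_n\rangle+t_n\langle w,z-x_n\rangle. \tag{3.2}$$

*Step 1: the basic inequality.* Fix $z\in C$. Write $d_n=\frac\eta2\|x_n-z\|^2$ and $v_n=\alpha_nGx_n+\beta_nFx_n$. By linear growth and $\alpha_n=O(\beta_n)$, there is a constant $M$, depending on $z$, with $\frac\eta2\|v_n\|^2\le M\beta_n^2(1+d_n)$. Since $\|x_{n+1}-z\|\le\|x_n-v_n-z\|$, the strong monotonicity of $G$ and the monotonicity of $F$ give

$$\begin{aligned}
d_{n+1}&\le d_n+\eta\langle v_n,z-x_n\rangle+\tfrac\eta2\|v_n\|^2\\
&\le(1-2t_n)d_n+t_n\langle Gz+\gamma_n^{-1}Fz,\,z-x_n\rangle+M\beta_n^2(1+d_n).
\end{aligned}$$

By (i), $M\beta_n^2=o(t_n)$. In particular, $M\beta_n^2d_n\le t_nd_n$ for large $n$, and then

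$$d_{n+1}\le(1-t_n)d_n+t_n\langle Gz+\gamma_n^{-1}Fz,\,z-x_n\rangle+o(t_n). \tag{3.3}$$

*Step 2: testing at $z\in S$.* In this case $\langle Fz,z-x_n\rangle\le0$, so this term can be dropped from (3.3). Subtracting (3.2) with $w=Gz$, we see that Lemma 2.2 applies to $b_n=d_n-\langle Gz,z-m_n\rangle$. Thus

$$\limsup_{n\to\infty}\Big(\frac\eta2\|x_n-z\|^2-\langle Gz,z-m_n\rangle\Big)\le0,\qquad\forall z\in S. \tag{3.4}$$

Fix one $z\in S$, and let $B=\sup_nb_n<\infty$ and $r_n=\max_{k\le n}\|x_k-z\|$. Since $\|m_k-z\|\le r_n$ for $k\le n$, we have $\frac\eta2r_n^2\le\|Gz\|r_n+B$. Hence $\{x_n\}$ and $\{m_n\}$ are bounded.

*Step 3: testing at $z\in C$.* Multiply (3.3) by $\gamma_n$. Because $\{x_n\}$ is bounded, (i) gives $\gamma_nt_n\langle Gz,z-x_n\rangle=o(t_n)$, and (iii′) gives $\gamma_nd_n\le\gamma_{n-1}d_n+o(t_n)$. Therefore

$$\gamma_nd_{n+1}\le(1-t_n)\gamma_{n-1}d_n+t_n\langle Fz,z-x_n\rangle+o(t_n).$$

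Subtracting (3.2) with $w=Fz$, we see that Lemma 2.2 applies to $\gamma_{n-1}d_n-\langle Fz,z-m_n\rangle$. As $d_n\ge0$, it follows that

$$\liminf_{n\to\infty}\,\langle Fz,z-m_n\rangle\ge0,\qquad\forall z\in C. \tag{3.5}$$

*Step 4: passing to the limit.* Every subsequence of indices has a further subsequence $\{n_k\}$ with $m_{n_k}\rightharpoonup p$ for some $p\in C$. By (3.5) and Lemma 2.1, $p\in S$. We may therefore take $z=p$ in (3.4), which gives $x_{n_k}\to p$.

For arbitrary $z\in S$, (3.4) gives $\langle Gz,z-p\rangle\ge0$. Lemma 2.1, applied to $G$ on the closed convex set $S$, shows that $p$ solves (3.1). If $q\in S$ also solves (3.1), then

$$\eta\|p-q\|^2\le\langle Gp,p-q\rangle+\langle Gq,q-p\rangle\le0.$$

So (3.1) has exactly one solution $x^*$, and every subsequence of $\{x_n\}$ has a further subsequence converging in norm to $x^*$. Hence $x_n\to x^*$. The equivalent form of (3.1) is the characterization of $P_S$ recalled in Section 2. $\square$

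The main theorem of [5] is a special case.

**Corollary 3.1** ([5, Theorem 3.3]) *Let $F:C\to H$ and $R:H\to H$ be hemicontinuous and generalized Lipschitz continuous, with $F$ monotone and $R$ $\eta$-strongly monotone. Suppose that $VI(C,F)\neq\emptyset$ and that $\alpha_n,\beta_n\in(0,1]$ satisfy* (i)–(iii). *Then, for all $x_1\in C$ and $u\in H$, the sequence generated by* (1.2) *converges in norm to the unique point $x^*$ with $x^*=P_{VI(C,F)}((I-R)x^*+u)$.*

*Proof* Both operators are of linear growth. By (i) and (iii),

$$\gamma_n-\gamma_{n-1}=\frac{(\alpha_n-\alpha_{n-1})-\gamma_{n-1}(\beta_n-\beta_{n-1})}{\beta_n}=o\Big(\frac{\alpha_n^2}{\beta_n}\Big)=o(\alpha_n).$$

Thus (iii′) holds, and Theorem 3.1 applies. $\square$

**Remark 3.1** Condition (iii′) holds whenever $\{\gamma_n\}$ is nonincreasing. For $\alpha_n=n^{-a}$ and $\beta_n=n^{-b}$, Theorem 3.1 therefore covers all exponents with $0<b<a<2b$ and $a\le1$. Condition (iii) requires in addition that $2a<1+b$, which excludes, for instance, $\alpha_n=1/n$ and $\beta_n=n^{-2/3}$. By Example 1.1, condition (iii′) cannot simply be omitted.

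**Remark 3.2** The existence and convergence of the regularized solutions $y_n$ are established in [5, Theorems 3.1 and 3.2] without any growth assumption. We neither use nor reprove those results.

## 4 Applications

The two applications in [5, Theorems 4.1 and 4.2] carry over to the weaker hypotheses. Throughout this section, $C$ is as in Theorem 3.1 and $\alpha_n,\beta_n\in(0,1]$ satisfy (i), (ii) and (iii′).

**Theorem 4.1** *Let $\varphi:H\to\mathbb R$ be convex and continuously Fréchet differentiable, with $\nabla\varphi$ of linear growth on $C$. Suppose that $\varphi$ attains its minimum over $C$. Then, for every $x_1\in H$, the sequence*

$$x_{n+1}=P_C\big[(1-\alpha_n)x_n-\beta_n\nabla\varphi(x_n)\big]$$

*converges in norm to the minimizer of $\varphi$ over $C$ of least norm.*

*Proof* The operator $F=\nabla\varphi$ is monotone and continuous, and $VI(C,F)$ is the set of minimizers over $C$. Apply Theorem 3.1 with $R=I$ and $u=0$, starting from $x_2\in C$. $\square$

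A mapping $T$ is *pseudocontractive* if $I-T$ is monotone.

**Theorem 4.2** *Let $T:C\to C$ be pseudocontractive, hemicontinuous and of linear growth, with $\operatorname{Fix}(T)\ne\emptyset$. Then, for all $x_1\in C$ and $u\in H$, the sequence*

$$x_{n+1}=P_C\big[(1-\alpha_n-\beta_n)x_n+\alpha_nu+\beta_nTx_n\big]$$

*converges in norm to $P_{\operatorname{Fix}(T)}u$.*

*Proof* Let $F=I-T$. Every fixed point of $T$ solves (1.1). Conversely, taking $z=Tp$ in (1.1) gives $Tp=p$. Hence $VI(C,F)=\operatorname{Fix}(T)$, and Theorem 3.1 applies with $R=I$. $\square$

## 5 Conclusion

We have proved the strong convergence theorem of Zhou, Zhou and Feng from the single inequality (3.3). Tested at solutions, it bounds the iterates in terms of their running average. Multiplied by the regularization parameter, it shows that the weak cluster points of that average are solutions. The argument dispenses with regularized problems and maximal monotone operators, and it remains valid when generalized Lipschitz continuity and (iii) are relaxed to linear growth and (iii′).

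## References

1. Bakushinskii, AB, Polyak, BT: On the solution of variational inequalities. Sov. Math. Dokl. **15**, 1705–1710 (1974)
2. Bruck, RE: A strongly convergent iterative solution of $0\in U(x)$ for a maximal monotone operator $U$ in Hilbert space. J. Math. Anal. Appl. **48**, 114–126 (1974)
3. Bakushinskii, AB: Methods for the solution of monotone variational inequalities that are based on the principle of iterative regularization. USSR Comput. Math. Math. Phys. **17**(6), 12–24 (1977)
4. Xu, XB, Xu, HK: Regularization and iterative methods for monotone variational inequalities. Fixed Point Theory Appl. **2010**, Article ID 765206 (2010)
5. Zhou, HY, Zhou, Y, Feng, GH: Iterative methods for solving a class of monotone variational inequality problems with applications. J. Inequal. Appl. **2015**, Article ID 68 (2015)
6. Cominetti, R, Peypouquet, J, Sorin, S: Strong asymptotic convergence of evolution equations governed by maximal monotone operators with Tikhonov regularization. J. Differ. Equ. **245**, 3753–3763 (2008)
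7. Bruck, RE: On the weak convergence of an ergodic iteration for the solution of variational inequalities for monotone operators in Hilbert space. J. Math. Anal. Appl. **61**, 159–164 (1977)
8. Samadi, S, Yousefian, F: Improved guarantees for optimal Nash equilibrium seeking and bilevel variational inequalities. arXiv:2307.12511
9. Marques Alves, M, Chen, K, Fukuda, EH: An inertial iteratively regularized extragradient method for bilevel variational inequality problems. arXiv:2507.16640
10. Dvurechensky, P, Marschner, M, Shtern, S, Staudigl, M: Extragradient methods with complexity guarantees for hierarchical variational inequalities. arXiv:2512.20791
11. Boţ, RI, Chenchene, E, Csetnek, ER, Hulett, DA: Fast diagonal methods for hierarchical variational inequalities. arXiv:2612.45819
12. Browder, FE: Existence and approximation of solutions of nonlinear variational inequalities. Proc. Natl. Acad. Sci. USA **56**, 1080–1086 (1966)
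13. Minty, GJ: Monotone (nonlinear) operators in Hilbert space. Duke Math. J. **29**, 341–346 (1962)
14. Liu, LS: Ishikawa and Mann iterative process with errors for nonlinear strongly accretive mappings in Banach spaces. J. Math. Anal. Appl. **194**, 114–125 (1995)
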